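\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Graph Partitioning with Demands:\\ One Recursion for All Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szyfelbein and Dereniowski proved that, for all fixed $0<\rho<\eta<1$, a graph can be
split in polynomial time into components holding at most an $\eta$-fraction of the total
demand each, at $\bigo_{\rho,\eta}(\sqrt{\log n})$ times the optimal cost for the fraction
$\rho$. From this they derived an $\bigo(\sqrt{\log n})$-approximation for
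\textsc{Hierarchical Clustering with Demands}.

We give a short proof of both results. The algorithm splits recursively along
$\gamma$-approximate \textsc{Generalized Conductance} cuts, and the resulting tree does not
depend on $\rho$ or $\eta$. Its analysis adapts an argument of Charikar and Chatziafratis
and consists of one averaging inequality and an exchange of sums. The tree is an
$8\gamma$-approximate hierarchical clustering, and truncating it solves the partitioning
problem within a factor of $2\gamma/(\eta-\rho)$, for all $\rho<\eta$ at once. The earlier
bounds were quadratic in $1/(\eta-\rho)$.
\end{abstract}

\section{Introduction}

In \textsc{Sparsest Cut} one is given a graph $(V,E)$ with edge capacities $c$ and looks
for a cut $(S,\bar S)$ minimizing
\[
  \frac{c(S,\bar S)}{|S|\cdot|\bar S|}.
\]
The problem has an $\bigo(\sqrt{\log n})$-approximation~\cite{ARV}, where $n=|V|$, and
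cutting repeatedly along sparse cuts gives good balanced partitions~\cite{LR} and good
hierarchical clusterings~\cite{CC,CKMM,Das}.

Szyfelbein and Dereniowski~\cite{SD} extended these applications to graphs that also carry
weighted \emph{demand} pairs. The size of a set $U\subseteq V$ is now the weight $w(U)$ of
the pairs contained in it, and $W=w(V)$. Call $C\subseteq E$ \emph{$\rho$-feasible} if all
components of $(V,E\setminus C)$ have demand at most $\rho W$. \textsc{Graph Partitioning
with Demands} (GPD) asks for a cheapest $\rho$-feasible set, whose capacity we denote by
$\OPT_\rho$. \textsc{Hierarchical Clustering with Demands} (HCD) asks for a cheapest
hierarchy of clusters, where an edge pays its capacity times the demand of the smallest
cluster containing it. The tool introduced in~\cite{SD} for both problems is
\textsc{Generalized Conductance} (GC), the problem of minimizing
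\[
  \frac{c(S,\bar S)}{w(S,V)\cdot w(\bar S,V)},
\]
where $w(S,V)$ is the weight of the demand pairs meeting $S$.

The main theorem of~\cite{SD} (Corollary~4.6 there) states that for all fixed
$0<\rho<\eta<1$, an $\eta$-feasible set of capacity
$\bigo_{\rho,\eta}(\sqrt{\log n})\cdot\OPT_\rho$ can be found in polynomial time, and that
on trees the factor is $\bigo_{\rho,\eta}(1)$. Its proof has two stages. A case analysis
groups the components of an optimal solution into two heavy sides, and this supports a
peeling algorithm for $\eta>\max\{3/4,\rho\}$. A second algorithm calls the first one
recursively with rescaled thresholds, and an induction on its depth covers the other values
of $\eta$. A third algorithm, which calls the second recursively, then handles HCD. We show
that a single recursion can replace all three.

\subsection{Our results and techniques}

Our bounds are listed in Table~\ref{tab:results}. The factor for GPD is smaller than the
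explicit factors of~\cite[Theorems~4.1 and~4.5]{SD} for every choice of the parameters
(Appendix~\ref{app:constants}).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\hline
Problem & Given ratio $\gamma$ for GC & General graphs & Trees & Reference\\
\hline
GPD (bi-criteria) & $2\gamma\Lambda$ & $\bigo(\Lambda\sqrt{\log n})$ & $2\Lambda$
  & Theorem~\ref{thm:gpd}, Corollary~\ref{cor:gpd}\\
HCD & $8\gamma$ & $\bigo(\sqrt{\log n})$ & $8$
  & Theorem~\ref{thm:hcd}, Corollary~\ref{cor:hcd}\\
\hline
\end{tabular}
\caption{Approximation factors. Here
$\Lambda=\frac{\eta}{\eta-\rho}+\ln\frac{1-\rho}{\eta-\rho}\leq\frac1{\eta-\rho}$.}
\label{tab:results}
\end{table}

We split every cluster along an approximate GC cut and recurse on both sides. Instead of
building one balanced cut out of an optimal solution, we compare each split with the average
of the cuts around its components. This comparison (Lemma~\ref{lem:split}) works at every
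threshold, so there is no range of parameters to extend. It charges the split to the optimal
edges inside the cluster, in proportion to the drop in demand from the cluster to its heavier
child. Along the clusters containing a fixed edge these drops add up to at most $W$, which
proves the bound for GPD. The same lemma, with the threshold set to half the demand of the
cluster, proves the bound for HCD.

The only result we use without proof is the $\bigo(\sqrt{\log n})$-approximation for
vertex-weighted ratio cuts~\cite{ARV,FHL}, on which~\cite{SD} also relies. The two facts
about GC that we need are reproved in Section~\ref{sec:gc}. We do not revisit the hardness
results of~\cite{SD}, its black-box reduction from HCD to GPD, or its specialized algorithms
for trees, which achieve better constants by other methods.

\subsection{Related work}

Leighton and Rao~\cite{LR} obtained balanced cuts by removing sparse cuts repeatedly. Even,
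Naor, Rao and Schieber~\cite{ENRS} studied $\rho$-separators, the analogue of GPD in which
the weights sit on vertices. Recursive conductance cuts were analyzed as a clustering method
by Kannan, Vempala and Vetta~\cite{KVV}.

Dasgupta~\cite{Das} proposed the clustering objective in which size means cardinality,
together with the recursive sparsest cut algorithm for it. Charikar and
Chatziafratis~\cite{CC} showed that this algorithm loses only a constant factor over its
cut oracle; another proof appears in~\cite{CKMM}. The argument closest to ours is that
of~\cite[Section~2]{CC}. Both the averaging over the parts of an optimal partition and the
charging to disjoint intervals of sizes come from there, and the interval charging is also
used in~\cite[Theorem~4.7]{SD}. Our contribution is to observe that, with the GC objective,
the averaging survives the fact that $w$ is not additive, and that running it at an arbitrary
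threshold gives the whole bi-criteria theorem.

\section{Preliminaries}

An instance is $G=(V,E,D,c,w)$, with supply edges $E\subseteq\binom V2$, demand pairs
$D\subseteq\binom V2$, and non-negative integer weights $c$ on $E$ and $w$ on $D$. We assume
$W>0$, as otherwise both problems are trivial. For $U\subseteq V$, the instance $G[U]$ keeps
the supply edges and demand pairs inside $U$, and $E[U]$ is its set of supply edges. We write
$c(A,B)$ for the capacity between disjoint sets $A$ and $B$, and $\delta(A)$ for the set of
supply edges between $A$ and $\bar A=V\setminus A$.

For $S\subseteq U$, let $w(S,U)$ be the weight of the demand pairs inside $U$ that meet $S$.
Equivalently,
\begin{equation}\label{eq:identity}
  w(S,U)=w(U)-w(U\setminus S).
\end{equation}
Put $h_U(S)=w(S,U)\cdot w(U\setminus S,U)$. The optimum of GC on $G[U]$ is
\[
  \psi_U=\min\left\{\frac{c(S,U\setminus S)}{h_U(S)}\colon S\subseteq U,\ h_U(S)>0\right\}.
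\]
It is well defined when $w(U)>0$, since $S$ can be one endpoint of a pair of positive demand.
Note that $c(S,U\setminus S)\geq\psi_U\cdot h_U(S)$ holds for \emph{every} $S\subseteq U$. A
\emph{$\gamma$-approximate cut} of $G[U]$ is a set $S\subseteq U$ with $h_U(S)>0$ and
$c(S,U\setminus S)\leq\gamma\psi_U\cdot h_U(S)$. In particular $\emptyset\neq S\neq U$.

A \emph{clustering tree} $\cT$ is a rooted tree of subsets of $V$, called \emph{clusters}.
Its root is $V$, its leaves are the singletons, and each non-leaf cluster is partitioned by
its two or more children. For $e\in E$, let $\ell_\cT(e)$ be the demand of the smallest
cluster containing both endpoints of $e$. The HCD objective is
$c(\cT)=\sum_{e\in E}c(e)\cdot\ell_\cT(e)$.

Call $F\subseteq E$ a \emph{$b$-separator} if all components of $(V,E\setminus F)$ have
demand at most $b$. For every clustering tree $\cT$ and every $b\geq0$,
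\begin{equation}\label{eq:level}
  \{e\in E\colon \ell_\cT(e)>b\}\ \text{ is a $b$-separator.}
\end{equation}
Indeed, singletons have demand $0$, so the maximal clusters of demand at most $b$ partition
$V$, and an edge joining two of them has $\ell_\cT(e)>b$.

\section{Warm Up: Generalized Conductance}\label{sec:gc}

This section supplies the cut oracles. Both statements about GC are due to~\cite{SD}. For
trees we give a shorter proof, and for general graphs we follow theirs.

\subsection{Supply trees}

\begin{theorem}\label{thm:gc-tree}
If $(V,E)$ is a tree, then some optimal GC cut is crossed by exactly one supply edge, and it
can be found by trying all edges.
\end{theorem}
\begin{proof}
The function $h=h_V$ satisfies $h(\bar A)=h(A)$, and it is subadditive:
\[
  h(A\cup B)\leq\bigl(w(A,V)+w(B,V)\bigr)\cdot w(\bar A\cap\bar B,V)\leq h(A)+h(B).
\]
Let $S_e$ be either side of the tree after deleting $e$. Take any cut $S$, and let $K$ range
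over the components of the forest induced by $S$. The sets $\delta(K)$ partition $\delta(S)$,
and $\bar K$ is the union of the far sides of the edges in $\delta(K)$. Hence
\[
  h(S)\leq\sum_K h(K)=\sum_K h(\bar K)\leq\sum_{e\in\delta(S)}h(S_e).
\]
In particular, some edge has $h(S_e)>0$. If $\lambda$ is the least ratio $c(e)/h(S_e)$ among
such edges, then $c(S,\bar S)\geq\lambda\sum_{e\in\delta(S)}h(S_e)\geq\lambda\cdot h(S)$ for
every cut $S$.
\end{proof}

\subsection{General graphs}

We use the vertex-weighted form of the Arora--Rao--Vazirani theorem.
Appendix~\ref{app:weights} recalls how to read it off from the formulation in~\cite{FHL}.

\begin{theorem}[\cite{ARV,FHL}]\label{thm:arv}
Given a graph with capacities $c$ and non-negative integer vertex weights $\pi$, at least two
of them positive, one can find in polynomial time a cut that minimizes
$c(S,\bar S)/(\pi(S)\cdot\pi(\bar S))$ up to a factor of
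$\bigo(\sqrt{\log n})$.\footnote{A ratio with denominator $0$ counts as $\infty$. Everything
else in this paper is deterministic. With a randomized implementation of this theorem, repeat
each call and keep the best cut; our bounds then hold with high probability.}
\end{theorem}

\begin{corollary}\label{cor:gc-general}
GC has a polynomial-time $\bigo(\sqrt{\log n})$-approximation.
\end{corollary}
\begin{proof}
Let $\pi(v)=w(\{v\},V)$. The sum $\pi(S)$ counts each demand pair meeting $S$ once or twice,
so $h_V(S)\leq\pi(S)\cdot\pi(\bar S)\leq4h_V(S)$. Theorem~\ref{thm:arv} therefore applies
with the loss of a factor $4$.
\end{proof}

\section{Applications of a Single Recursion}

Throughout this section we have a polynomial-time oracle that returns a $\gamma$-approximate
cut of each instance $G[U]$ on which it is called.

\subsection{Graph Partitioning with Demands}

\begin{theorem}\label{thm:gpd}
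With at most $n-1$ oracle calls one can build a clustering tree $\cT$ such that, for all
$0<\rho<\eta<1$, the set $C=\{e\in E\colon\ell_\cT(e)>\eta W\}$ is $\eta$-feasible and
\[
  c(C)\leq2\gamma\Lambda\cdot\OPT_\rho,
  \qquad\text{where}\quad
  \Lambda=\frac{\eta}{\eta-\rho}+\ln\frac{1-\rho}{\eta-\rho}\leq\frac1{\eta-\rho}.
\]
\end{theorem}
\begin{proof}
Let $\cT$ be the tree built by $\textsc{Split}(V)$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\textsc{Split}(U)$}\label{alg:split}
\uIf{$w(U)>0$}{
  Ask the oracle for a cut $S$ of $G[U]$, and give $U$ the children $S$ and $U\setminus S$\;
  Run $\textsc{Split}(S)$ and $\textsc{Split}(U\setminus S)$\;
}
\ElseIf{$|U|>1$}{
  Attach the singletons of $U$ to $U$ as leaves\;
}
\end{algorithm}
\medskip

The tree has $n$ leaves, so there are at most $n-1$ oracle calls, and $C$ is $\eta$-feasible
by~\eqref{eq:level}. From now on $U$ ranges over the clusters of $\cT$ of positive demand.
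Let $C_U$ be the set of supply edges between the two children of $U$, let $r_U=w(U)$, and let
$s_U$ be the larger of the demands of the two children.

\begin{lemma}\label{lem:split}
If $F$ is a $b$-separator and $b<r_U$, then
\[
  c(C_U)\leq2\gamma\cdot\frac{r_U-s_U}{r_U-b}\cdot c(F\cap E[U]).
\]
\end{lemma}
\begin{proof}
The components of $(V,E\setminus F)$ divide $U$ into parts $P_1,\dots,P_k$ with
$w(P_i)\leq b$. By~\eqref{eq:identity}, $w(U\setminus P_i,U)\geq r_U-b$. Every demand pair
inside $U$ meets some part, so $\sum_i w(P_i,U)\geq r_U$. Every supply edge between two parts
lies in $F\cap E[U]$. Therefore
\[
  2c(F\cap E[U])\geq\sum_i c(P_i,U\setminus P_i)
  \geq\psi_U\sum_i w(P_i,U)\cdot w(U\setminus P_i,U)
  \geq\psi_U\cdot r_U\cdot(r_U-b).
\]
For the cut $S$ returned by the oracle, \eqref{eq:identity} shows that one factor of $h_U(S)$
equals $r_U-s_U$ and the other is at most $r_U$. Hence
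$c(C_U)\leq\gamma\psi_U\cdot r_U\cdot(r_U-s_U)$, and the lemma follows.
\end{proof}

The clusters containing a given supply edge $e$ are nested. If $U'\subsetneq U$ are two of
them, then $U'$ lies within a child of $U$, so $r_{U'}\leq s_U$. Thus, for each $e\in E$,
\begin{equation}\label{eq:disjoint}
  \text{the intervals $(s_U,r_U]$ with $U\supseteq e$ are pairwise disjoint subsets of $(0,W]$.}
\end{equation}

Let $C^*$ be an optimal $\rho$-feasible set. The set $C$ is the union of the sets $C_U$ with
$r_U>\eta W$. Apply Lemma~\ref{lem:split} to each of them, with $F=C^*$ and $b=\rho W$, and
exchange the sums:
\[
  c(C)\leq2\gamma\sum_{e\in C^*}c(e)
  \sum_{U\supseteq e\colon r_U>\eta W}\frac{r_U-s_U}{r_U-\rho W}.
\]
In the inner sum the numerators add up to at most $W$ by~\eqref{eq:disjoint}, and every
denominator exceeds $(\eta-\rho)W$. This already proves
$c(C)\leq\frac{2\gamma}{\eta-\rho}\cdot\OPT_\rho$.

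For the sharper constant, note that each term has $r_U\geq\max\{t,\eta W\}$ for all
$t\in(s_U,r_U]$. So by~\eqref{eq:disjoint} the inner sum is at most
\[
  \int_0^W\frac{dt}{\max\{t,\eta W\}-\rho W}=\Lambda\leq\frac1{\eta-\rho}.\qedhere
\]
\end{proof}

On general graphs we take the oracle from Corollary~\ref{cor:gc-general}. On a supply tree we
take the one from Theorem~\ref{thm:gc-tree}. It splits a subtree into two subtrees, so it
stays applicable throughout the recursion, with $\gamma=1$. This gives the main theorem
of~\cite{SD}.

\begin{corollary}\label{cor:gpd}
For all $0<\rho<\eta<1$, one can compute in polynomial time an $\eta$-feasible set of
capacity at most
\[
  \bigo\bigl(\Lambda\sqrt{\log n}\bigr)\cdot\OPT_\rho\ \text{ on general graphs,}
  \qquad
  2\Lambda\cdot\OPT_\rho\ \text{ on supply trees.}
\]
\end{corollary}

\subsection{Hierarchical Clustering with Demands}

No further algorithm is needed for the hierarchical problem.

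\begin{theorem}\label{thm:hcd}
The tree $\cT$ built by Algorithm~\ref{alg:split} satisfies $c(\cT)\leq8\gamma\cdot c(\cT^*)$
for every clustering tree $\cT^*$.
\end{theorem}
\begin{proof}
Write $\ell^*=\ell_{\cT^*}$. For each $U$, apply Lemma~\ref{lem:split} with $b=r_U/2$ and
$F=\{e\colon\ell^*(e)>r_U/2\}$, which is a $b$-separator by~\eqref{eq:level}. This gives
\[
  r_U\cdot c(C_U)\leq4\gamma\cdot(r_U-s_U)\sum_{e\in E[U]\colon r_U<2\ell^*(e)}c(e).
\]
Sum over $U$ and exchange the sums:
\[
  c(\cT)=\sum_U r_U\cdot c(C_U)
  \leq4\gamma\sum_{e\in E}c(e)\sum_{U\supseteq e\colon r_U<2\ell^*(e)}(r_U-s_U).
\]
By~\eqref{eq:disjoint}, the inner sum is the total length of disjoint subintervals of
$(0,2\ell^*(e))$. Hence $c(\cT)\leq8\gamma\sum_e c(e)\cdot\ell^*(e)=8\gamma\cdot c(\cT^*)$.
\end{proof}

With the same two oracles we recover~\cite[Corollary~4.8]{SD}.

\begin{corollary}\label{cor:hcd}
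HCD can be approximated in polynomial time within $\bigo(\sqrt{\log n})$ on general graphs
and within $8$ on supply trees.
\end{corollary}

\section*{Generative AI usage disclosure}

This paper, including its proofs, was written by an AI model.

\appendix

\section{Deferred Details}

\subsection{The form of Theorem~\ref{thm:arv}}\label{app:weights}

Feige, Hajiaghayi and Lee~\cite{FHL} state their result for vertex cuts. Given an $N$-vertex
graph with non-negative vertex weights $\pi_1$ and $\pi_2$, their polynomial-time algorithm
finds a partition $(A,B,Z)$ of the vertices, with no edge between $A$ and $B$, that minimizes
\[
  \frac{\pi_1(Z)}{\pi_2(A\cup Z)\cdot\pi_2(B\cup Z)}
\]
up to a factor $\alpha=\bigo(\sqrt{\log N})$. Edge cuts are a special case, by the
subdivision also used in~\cite{SD}. Put a midpoint on each edge $e$, with
$(\pi_1,\pi_2)=(c(e),0)$. Give each $v\in V$ the weights $(M,\pi(v))$, where
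$M>\alpha\cdot c(E)\cdot\pi(V)^2$. Then $N\leq n^2$.

Every cut $S$ yields a partition of the same ratio, in which $Z$ consists of the midpoints of
$\delta(S)$. Some cut has $\pi(S)\cdot\pi(\bar S)\geq1$, so the returned partition has ratio
at most $\alpha\cdot c(E)$. By the choice of $M$ it has $Z\cap V=\emptyset$. Hence $Z$
contains the midpoints of all edges in $\delta(A\cap V)$, and the ratio of the cut $A\cap V$
is at most that of the partition.

\subsection{Comparison of the constants}\label{app:constants}

Theorem~4.1 of~\cite{SD} has the factor $\gamma/g^2$ whenever
$g=\eta-\max\{3/4,\rho\}$ is positive. Since $g\leq1/4$ and $g\leq\eta-\rho$, that factor is
at least $4\gamma/(\eta-\rho)>2\gamma\Lambda$.

Theorem~4.5 of~\cite{SD} has the factor $\gamma d\kappa$, where, with
$x=\eta/(\eta-\rho)>1$,
\[
  d=\lceil\log_{5/4}(1/\eta)\rceil\geq\max\{1,\ln(1/\eta)\},
  \qquad
  \kappa=\max\{400,\,25x^2/16\}\geq25x.
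\]
Since $\Lambda\leq x+\ln(x/\eta)\leq2x+\ln(1/\eta)\leq3xd$, we get
$2\gamma\Lambda<\gamma d\kappa$ for all $0<\rho<\eta<1$.

\end{document}
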